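\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\def\bR{{\mathbf{R}}}
\def\Ker{\mathop{\rm Ker}}
\def\Tr{\mathop{\rm Tr}}
\def\Id{{\rm Id}}
\def\qed{$\Box$}

\begin{document}
\title{On the number of sign patterns for which a sensing matrix allows $\ell_1$-recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensing matrix is $s$-semigood for a sign pattern if $\ell_1$-minimization over the corresponding orthant recovers all $s$-sparse signals in this orthant. We ask for how many patterns one $m\times n$ matrix can have this property. For $2\le s\le h\le n$, we show that the least number of rows needed to serve $2^h$ patterns is, up to absolute constant factors,
\[
s+\min\{s\ln(2h/s),\ h/\ln(2n/h)\}.
\]
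For fixed $m>2s$, the largest number of patterns grows polynomially with $n$, and we locate the exponent between $m-2s+2$ and $m-2s+3$.
\end{abstract}

\section{Introduction}

Prior knowledge of signs can reduce the number of observations needed to recover a sparse signal. Let $A$ be an $m\times n$ matrix, let $\sigma\in\{\pm1\}^n$ be a {\em sign pattern}, and let $w\in\bR^n$ be an $s$-sparse signal (one with at most $s$ nonzero entries) such that $\sigma_iw_i\ge0$ for all $i$. The sign restricted $\ell_1$-recovery of $w$ solves the problem
\begin{equation}\label{rec}
\min_z\left\{\|z\|_1:\ Az=Aw,\ \sigma_iz_i\ge0\ \ \forall i\right\}.
\end{equation}
Following Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite{JKN}, we call $A$ {\em $s$-semigood for $\sigma$} if every such $w$ is the only optimal solution to (\ref{rec}). We denote the set of these patterns $\sigma$ by $\Sigma_s(A)$. A matrix which has the same property without sign restrictions is called {\em $s$-good}.

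The theory of \cite{JKN} allows for restrictions of both signs, and reduces them to nonnegativity by negating columns of $A$. This loses nothing when a given matrix is tested against a given pattern. When the matrix has yet to be built, however, the reduction presumes that the pattern is already known. A sensing device is usually built once, while sign information may arrive with each new signal. This leads to the following question.
\begin{quotation}
\noindent{\em For how many sign patterns can one $m\times n$ matrix be $s$-semigood? Equivalently, how many rows must a matrix have in order to serve $2^h$ different patterns?}
\end{quotation}
The quantities of interest are thus
\[
G(m,n,s)=\max_{A\in\bR^{m\times n}}|\Sigma_s(A)|,\qquad
M(n,s,h)=\min\{m:\ G(m,n,s)\ge2^h\}.
\]
Pairwise non-parallel unit vectors in the plane form a $1$-good matrix, so we assume $s\ge2$ throughout.

The two extreme cases are well understood. For a single pattern, $2s+1$ rows suffice whatever $n$ is; see Donoho and Tanner \cite{DT1}, Fuchs \cite{Fuchs} and, for a recent account, \cite{ZJ}. Serving all $2^n$ patterns is the same as being $s$-good (see Section \ref{sec:2}). For this, a number of rows of order $s\ln(2n/s)$ is sufficient \cite{CT} and necessary \cite{LN,FPRU}.

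The closest counting results we know of concern {\em $s$-neighborly reorientations} of oriented matroids. In our terms, these are the patterns for which (\ref{rec}) always has just one {\em feasible} solution. A conjecture of Roudneff, extended to general $s$ in \cite{HKM}, says that Vandermonde matrices have the most such patterns, of order $n^{m-2s-1}$. Its asymptotic form is proved in \cite{HM}. Such a pattern is always the sign vector of some $A^Ty$, so counting cells of a hyperplane arrangement bounds their number by a polynomial in $n$. This argument is unavailable once the objective in (\ref{rec}) plays a role: $\Sigma_s(A)$ may consist of all $2^n$ patterns, with $n/s$ exponential in $m/s$. To our knowledge, $G$ and $M$ have not been studied before.

Our contributions are the following.
\begin{enumerate}
\item In Section \ref{sec:2} we introduce a recursion for counting patterns. Combined with the known bounds for $s$-good matrices, it gives a first estimate of $\ln G$, which is a {\em product} of a factor exponential in $m/s$ and a factor logarithmic in $n$. Section \ref{sec:3} describes two simple constructions.
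\item Our main result, in Section \ref{sec:4}, replaces this product by a {\em sum}:
\[
\ln G(m,n,s)\le Cm\ln(en/m)+s\,e^{Cm/s}.
\]
It follows that one of the two constructions always has the optimal number of rows, up to an absolute constant factor.
\item In Section \ref{sec:5} we fix $m$ and $s$ and let $n$ grow. The first estimate is then a polynomial whose degree is exponential in $m/s$. We lower the degree to $m-2s+3$ and give explicit matrices which attain $m-2s+2$.
\end{enumerate}
Below, $c$, $C$ and $O(1)$ denote positive absolute constants.

\section{Semigoodness for several sign patterns}\label{sec:2}

Let $a_1,\dots,a_n$ be the columns of $A$, and let $A_F$ be the submatrix with columns $a_i$, $i\in F$. Although we count patterns which restrict every entry, the proofs need the partial restrictions of \cite{JKN}.

A {\em state} is a pair $(I,F)$ of disjoint subsets of $\{1,\dots,n\}$. Let $\Sigma(I,F)$ be the set of $\sigma\in\{\pm1\}^I$ for which $A_{I\cup F}$ is $s$-semigood when the entries in $I$ are restricted by $\sigma$ and the entries in $F$ are free. We set $g(I,F)=|\Sigma(I,F)|$. In particular, $g(\emptyset,F)$ is $1$ if $A_F$ is $s$-good (or $F$ is empty), and $0$ otherwise.

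By \cite[Proposition 2.1(ii)]{JKN}, $\sigma\in\Sigma(I,F)$ if and only if
\begin{equation}\label{crit}
\sum_{i\in J\cap I}\sigma_ix_i+\sum_{i\in J\cap F}|x_i|<\sum_{i\notin J}|x_i|
\end{equation}
for every $J\subset I\cup F$ with $|J|\le s$ and every nonzero $x\in\Ker A$ which is supported on $I\cup F$ and satisfies $\sigma_ix_i\le0$ on $I\setminus J$. Note that $\Sigma(I,F)=-\Sigma(I,F)$.

Applying (\ref{crit}) to $-x$ and $J=\{i\in I:\sigma_ix_i<0\}$, we see that every $\sigma\in\Sigma(I,F)$ has the following property:
\begin{quote}
$(*)$ if $x\in\Ker A\setminus\{0\}$ is supported on $I\cup F$, and $\sigma_ix_i<0$ for at most $s$ indices $i\in I$, then $\sum_{i\in I}\sigma_ix_i+\sum_{i\in F}|x_i|>0$.
\end{quote}
When $F=\emptyset$, property $(*)$ applied to $-x$ gives back (\ref{crit}), so it characterizes semigoodness.

\begin{proposition}\label{prop:split}
For every state $(I,F)$ and every $p\in I$,
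\[
g(I,F)\le g(I\setminus\{p\},F)+g(I\setminus\{p\},F\cup\{p\}).
\]
\end{proposition}
Indeed, restriction maps $\Sigma(I,F)$ into $\Sigma(I\setminus\{p\},F)$. It remains to see that a pattern with two preimages belongs to $\Sigma(I\setminus\{p\},F\cup\{p\})$. To verify (\ref{crit}) for given $x$ and $J$, use a preimage with $\sigma_px_p\ge0$ if $p\in J$, and one with $\sigma_px_p\le0$ if $p\notin J$.

\paragraph{Splitting trees.}
To {\em split} $(I,F)$ at $p$ is to replace it with the two states on the right hand side. We say that $p$ is {\em deleted} in the first of them and {\em released} in the second. Repeated splitting produces a binary tree, and the value of $g$ at the root is at most the sum of its values at the leaves. A leaf is determined by the depths at which releases occur on the path to it. Hence a tree with at most $q$ releases on each path has at most $\sum_{j\le q}\binom nj$ leaves.

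\paragraph{A first estimate.}
Splitting $(\{1,\dots,n\},\emptyset)$ until $I$ is empty shows that $|\Sigma_s(A)|$ is at most the number of sets $F$ for which $A_F$ is $s$-good. This is Pajor's form \cite{Pajor} of the Sauer--Shelah argument. In particular, $|\Sigma_s(A)|=2^n$ forces $A$ to be $s$-good. The converse is clear from the definitions.

According to \cite[Lemma 2.4]{FPRU}, a $2k$-good matrix with $m$ rows and $\nu>\max\{m,2k\}$ columns satisfies $m\ln 9\ge k\ln(\nu/(4k))$. If $g(I,F)>0$, then $A_F$ is $s$-good by (\ref{crit}). Therefore
\begin{equation}\label{N}
g(I,F)>0\ \Longrightarrow\ |F|\le N:=4k\,9^{m/k},\qquad k=\lfloor s/2\rfloor,
\end{equation}
and consequently
\begin{equation}\label{first}
G(m,n,s)\le\sum_{j\le N}\binom nj.
\end{equation}
There are $s$-good matrices with as many as $se^{cm/s}$ columns once $m\ge Cs$. Thus the exponential dependence on $m/s$ in (\ref{N}) cannot be removed.

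\section{Matrices serving many sign patterns}\label{sec:3}

\begin{proposition}\label{prop:constr}
{\rm (i)} Let $t_1<\dots<t_n$ and $m=2s+1+r$ with $r\ge0$. The Vandermonde matrix with columns $(1,t_i,\dots,t_i^{m-1})^T$ is $s$-semigood for every pattern with at most $r$ sign changes. In particular, $G(m,n,s)\ge\sum_{j\le r}\binom nj$.

{\rm (ii)} If $s\le h\le n$ and $m\ge Cs\ln(2h/s)$, then $G(m,n,s)\ge2^h$.
\end{proposition}
The proof, which uses only classical facts, is in Appendix \ref{app:constr}. In (i), each additional row pays for one more sign change at an unknown place. In (ii), the signs are arbitrary on a prescribed set of $h$ entries and fixed elsewhere.

\section{Limits of performance of a single sensing matrix}\label{sec:4}

\begin{proposition}\label{prop:main}
For all $2\le s\le m\le n$,
\begin{equation}\label{main}
\ln G(m,n,s)\le Cm\ln(en/m)+s\,e^{Cm/s}.
\end{equation}
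\end{proposition}
The proof is in Appendix \ref{app:main}. The two terms in (\ref{main}) correspond to the two constructions, and we obtain the answer to our question.

\begin{corollary}\label{cor:rows}
For all integers $2\le s\le h\le n$,
\[
c\,\mu\le M(n,s,h)\le C\mu,\qquad
\mu=s+\min\left\{s\ln\frac{2h}{s},\ \frac{h}{\ln(2n/h)}\right\}.
\]
\end{corollary}
The derivation is in Appendix \ref{app:cor}. We add three comments.

\paragraph{The two regimes.}
Let $n/s$ be large. As long as $m$ is below a threshold of order $s\ln\ln(n/s)$, Vandermonde matrices are optimal up to a constant factor in the number of rows. For example, if $h=Ks\ln(n/s)$ with $2\le K\le\ln\ln(n/s)$, then $M$ is of order $Ks$, while (\ref{first}) gives a lower bound of order only $s\ln K$.

Beyond the threshold, $G$ grows doubly exponentially in $m/s$ until it reaches $2^n$. For every fixed $\epsilon\in(0,1]$, serving $2^h$ patterns with $h=s(n/s)^\epsilon$ already takes of order $s\ln(n/s)$ rows, as many as recovery with no sign information.

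\paragraph{Random matrices.}
Suppose that the distribution of $A$ is invariant under negation of any of its columns. The probability that $A$ is $s$-semigood for nonnegative signals is then $2^{-n}\mathbf{E}|\Sigma_s(A)|$. By (\ref{main}), it is at most $2^{-(1-o(1))n}$ when $s\le m=o(s\ln(n/s))$. Thus the logarithmic factor familiar from Gaussian matrices \cite{DT2} is forced by this symmetry alone, with no independence or moment assumptions.

\paragraph{Origin of the bound.}
The estimate (\ref{first}) charges a logarithm for each of up to $N$ releases. We first choose the splitting indices so that, after at most $3m$ releases, the released columns are comparable in volume to all the remaining ones. Many more releases may follow. We show that they come in groups of size of order $s$, drawn from short lists, and can therefore be described at a much lower cost.

\section{The case of a fixed number of observations}\label{sec:5}

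\begin{proposition}\label{prop:deg}
Let $s\ge2$ and $m\ge2s+1$. There is $C_{m,s}<\infty$ such that for all $n>m$,
\[
\binom{n-1}{m-2s+2}\le G(m,n,s)\le C_{m,s}\,n^{m-2s+3}.
\]
The lower bound holds for the Vandermonde matrix with nodes $t_i=\tau^i$, where $\tau$ is large enough.
\end{proposition}
The proof is in Appendix \ref{app:deg}.

Recall that the number of patterns for which feasibility alone determines the signal is at most of order $n^{m-2s-1}$. The $\ell_1$ objective therefore adds at least $3$ and at most $4$ to the exponent, whatever $m$ and $s$ are. We have not closed this gap of one. Note also that our results concern exact recovery; we make no claim about the conditioning of the matrices used in the lower bounds.

\appendix
\section{Proof of Proposition \ref{prop:constr}}\label{app:constr}

{\bf (i)} The nonzero entries of any $x\in\Ker A\setminus\{0\}$ change sign at least $m$ times. Otherwise some polynomial $f$ of degree $<m$ would satisfy $x_if(t_i)>0$ on the support of $x$, whereas $\sum_ix_if(t_i)=0$.

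If $\sigma$ has at most $r$ sign changes, the nonzero numbers $\sigma_ix_i$ change sign at least $2s+1$ times, so at least $s+1$ of them are negative. Thus $(*)$ holds vacuously. The number of these patterns is $2\sum_{j\le r}\binom{n-1}{j}\ge\sum_{j\le r}\binom nj$.

{\bf (ii)} There is an $s$-good matrix with $h$ columns and at most $O(1)s\ln(2h/s)$ rows (see \cite{CT} and \cite[Section 1.2]{FPRU}). Form a block-diagonal matrix from it and a $(2s+1)\times(n-h)$ Vandermonde matrix, adding zero rows if necessary. Problem (\ref{rec}) separates over the blocks. Hence the resulting matrix is $s$-semigood for all patterns whose last $n-h$ entries equal $1$. \qed

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

Set $\lambda=\ln(en/m)\ge1$ and $k=\lfloor s/2\rfloor$. Recall that $\sum_{j\le m}\binom nj\le e^{m\lambda}$.

For fixed $\sigma$, the set of matrices with $\sigma\notin\Sigma_s(A)$ is closed, as one sees by passing to a limit of unit vectors which violate $(*)$. A small perturbation of $A$ therefore does not shrink $\Sigma_s(A)$, and we may assume that every $m$ columns of $A$ are linearly independent.

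Multiplying $A$ from the left by a nonsingular matrix changes none of the sets $\Sigma(I,F)$. We call a state {\em normal} if $|F|\le3m$ and, after a suitable multiplication of this kind,
\begin{equation}\label{normal}
\|a_i\|_2^2\le2\lambda\quad\forall i\in I\cup F,\qquad\det(A_FA_F^T)\ge1.
\end{equation}

\begin{lemma}\label{lem:1}
There is a splitting tree with root $(\{1,\dots,n\},\emptyset)$ and at most $3m$ releases on each path, in which every leaf $(I,F)$ is normal or satisfies $|I|<m$.
\end{lemma}

\begin{lemma}\label{lem:2}
Every normal state satisfies $g(I,F)\le\exp\{Cm\lambda+se^{Cm/s}\}$.
\end{lemma}

The tree of Lemma \ref{lem:1} has at most $\big(\sum_{j\le m}\binom nj\big)^3\le e^{3m\lambda}$ leaves, and $g\le2^m$ at the leaves with $|I|<m$. So the two lemmas imply (\ref{main}).

\subsection{Proof of Lemma \ref{lem:1}}

We stop whenever $|I|<m$. Subject to this rule, every path goes through three stages.

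\paragraph{Stage 1.}
This stage lasts while $|F|<m$. Let
\[
Q=A_{I\cup F}A_{I\cup F}^T\succ0,\qquad \Phi=\det(A_F^TQ^{-1}A_F),
\]
with $\Phi=1$ when $F=\emptyset$. The vectors $b_i=Q^{-1/2}a_i$, $i\in I\cup F$, satisfy $\sum_ib_ib_i^T=\Id$. Hence their squared distances to the span of $\{b_i:i\in F\}$ sum to $m-|F|$. We split at an index $p\in I$ whose squared distance is at least $(m-|F|)/n$.

Releasing $p$ preserves $Q$ and multiplies the Gram determinant $\Phi$ by this squared distance. Deleting $p$ decreases $Q$ in the semidefinite order, and so does not decrease $\Phi$. At the end of the stage $A_F$ is square, and
\begin{equation}\label{st1}
\frac{\det(A_FA_F^T)}{\det Q}=\Phi\ge\frac{m!}{n^m}\ge e^{-m\lambda}.
\end{equation}

\paragraph{Stage 2.}
Write $P=A_FA_F^T$ for the current $F$. While some $p\in I$ satisfies $a_p^TP^{-1}a_p>e^\lambda$, split at such a $p$. Each release multiplies $\det P$ by $1+a_p^TP^{-1}a_p>e^\lambda$. On the other hand, $P\preceq Q$ throughout, where $Q$ is the matrix in (\ref{st1}). So this stage has fewer than $m$ releases.

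\paragraph{Stage 3.}
Change coordinates so that $P=\Id$ at the start of this stage. Then $\|a_i\|_2^2\le e^\lambda$ for $i\in I$, and $\|a_i\|_2\le1$ for $i\in F$. We now use column pivoting, as in \cite{BG}. Let $H$ be the span of the columns released so far during this stage; initially $H=\{0\}$. While some column indexed by $I$ is at distance $>1$ from $H$, split at a farthest one.

There are $t\le m$ releases. Let $r_1,\dots,r_t>1$ be the corresponding distances, and put $r_l=1$ for $t<l\le m$. Rotate the coordinates so that, for each $l\le t$, the first $l$ columns released in this stage span the first $l$ axes.

Let $a=(\alpha_1,\dots,\alpha_m)^T$ be a column indexed by the final set $I\cup F$. Put $\tau_l=\sum_{j\ge l}\alpha_j^2$, with $\tau_{m+1}=0$. We claim that $\tau_l\le r_l^2$ for all $l\le m$.
\begin{itemize}
\item If $a$ was released before this stage, then $\tau_l\le1$.
\item If $a$ was the $j$-th release of this stage, the pivoting rule gives the claim for $l\le j$, and $\tau_l=0$ for $l>j$.
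\item If $a$ is still indexed by $I$, the pivoting rule gives the claim for $l\le t$, and the termination rule gives it for $l>t$.
\end{itemize}
Consequently,
\[
\sum_{l=1}^m\frac{\alpha_l^2}{r_l^2}\le\sum_{l=1}^m\frac{\tau_l-\tau_{l+1}}{\max\{1,\tau_l\}}
\le\int_0^{e^\lambda}\frac{d\tau}{\max\{1,\tau\}}=1+\lambda\le2\lambda.
\]
If $B$ consists of the $t$ released columns, the final matrix $P$ satisfies
\[
\det P=\det(\Id+BB^T)\ge\det(B^TB)=\prod_lr_l^2.
\]
Dividing the $l$-th row of $A$ by $r_l$ for every $l$, we obtain (\ref{normal}). \qed

\subsection{Proof of Lemma \ref{lem:2}}

Denote the state by $(I_0,F_0)$, assume (\ref{normal}), and put $P=A_{F_0}A_{F_0}^T$.

\paragraph{Step 1: classes of $k$-element sets.}
For every $k$-element set $S\subset I_0$ choose a vector $\epsilon^S\in\bR^n$, with entries $\pm1$ on $S$ and $0$ elsewhere, such that
\[
\|A\epsilon^S\|_2^2\le\rho^2:=2k\lambda.
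\]
This is possible because random signs satisfy the inequality on average.

Equip $\bR^m$ with the norm whose unit ball is ${\cal E}=\{A_{F_0}u:\|u\|_2\le1\}$, and let $\delta=k/(4\sqrt{3m})$. Among the points $A\epsilon^S$ select a maximal family with pairwise distances $>\delta$. Assign each $S$ to a selected point within distance $\delta$ of $A\epsilon^S$. This partitions the $k$-element subsets of $I_0$ into {\em classes}.

The translates of $(\delta/2){\cal E}$ by the selected points are disjoint. Comparing support functions, we see that they lie in the image of the Euclidean unit ball under $(2\rho^2\Id+\delta^2P/2)^{1/2}$. We now compare volumes, using $\det P\ge1$, $\Tr P\le6m\lambda$ and the arithmetic-geometric mean inequality. The number of classes is at most
\begin{equation}\label{D}
\left[\frac{\det(8\rho^2\delta^{-2}\Id+2P)}{\det P}\right]^{1/2}
\le\left[\frac{8\rho^2}{\delta^2}+\frac{2\Tr P}{m}\right]^{m/2}
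\le D:=\left[\frac{780\lambda m}{k}\right]^{m/2}.
\end{equation}
The classes have the following property.
\begin{quote}
$(!)$ Let $I,R$ be disjoint subsets of $I_0$ with $g(I,F_0\cup R)>0$. If $S\subset R$ and $S'\subset S\cup I$ belong to the same class, then $|S\cap S'|>k/2$.
\end{quote}
To prove it, we may assume $S\ne S'$. There is $u$ supported on $F_0$ with $Au=A(\epsilon^S-\epsilon^{S'})$ and $\|u\|_2\le2\delta$. Then $\|u\|_1\le2\delta\sqrt{3m}=k/2$. Put $x=\epsilon^S-\epsilon^{S'}-u$ and $J=S\cup S'$, so that $|J|\le s$.

The vector $x$ is a nonzero element of $\Ker A$ and vanishes on $I\setminus J$. So for any $\sigma\in\Sigma(I,F_0\cup R)$, inequality (\ref{crit}) applies to both $x$ and $-x$. Averaging the two inequalities gives
\[
|S\setminus S'|\le\sum_{i\in J\cap R}|x_i|<\|u\|_1\le k/2,
\]
which proves $(!)$.

\paragraph{Step 2: the order of splitting.}
We use a weighted form of the minimal fragment count of Park and Pham \cite{PP}, which builds on \cite{ALWZ}. Give the indices $i\in I_0$ independent random {\em levels} $\ell_i$, with ${\rm Prob}\{\ell_i=j\}=2^{-j}$ for $j\ge1$. Let
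\[
X_j=\{i\in I_0:\ell_i>j\},\qquad b=\lceil\log_2(2n/m)\rceil\le2\lambda.
\]
A {\em $j$-fragment of a class} is an inclusion-minimal set $T\subset I_0\setminus X_j$ such that $T\cup X_j$ contains a member of the class. Its {\em weight} is $\omega_j(T)=\prod_{i\in T}4^{\ell_i-j}$. Let $W$ be the sum of these weights over $j=1,\dots,b$, over all classes and over all their $j$-fragments.

Fix $j$ and a class, and put $\pi=2^{-j}$. Each index lies in $X_j$ with probability $\pi$, and $\sum_{l=1}^j2^{-l}4^{l-j}\le2\pi$. For fixed disjoint $X,T\subset I_0$ it follows that
\[
\mathbf{E}\big[\mathbf{1}_{\{X_j=X\}}\,\omega_j(T)\big]
\le\pi^{|X|}(2\pi)^{|T|}(1-\pi)^{|I_0|-|X|-|T|}
=2^{|T|}\,{\rm Prob}\{X_j=X\cup T\}.
\]
We sum this over the pairs $(X,T)$ for which $T$ is a fragment of our class when $X_j=X$, grouping the pairs by $Z=X\cup T$. Each such $Z$ contains a member of the class; fix one and call it $S_Z$. Minimality of $T$ forces $T\subset S_Z$. Hence, for given $Z$, the factors $2^{|T|}$ sum to at most $3^k$. Summing over $Z$, the classes and $j$, we get $\mathbf{E}W\le3^kbD$.

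We also have $\mathbf{E}|X_b|\le m/2$. By Markov's inequality, the levels can be fixed so that
\begin{equation}\label{W}
W\le3^{k+1}bD,\qquad|X_b|\le2m.
\end{equation}

\paragraph{Step 3: counting the leaves.}
Starting from $(I_0,F_0)$, split at the indices of $I_0\setminus X_b$ in order of nondecreasing level, stopping early at any state with $g=0$. A leaf with $g>0$ has the form $(X_b,F_0\cup R)$. It satisfies $g\le4^m$ by (\ref{W}) and $|R|\le N$ by (\ref{N}). Moreover, for $R_j=\{i\in R:\ell_i\le j\}$, the state $(X_j,F_0\cup R_j)$ lies on the path to this leaf, and so has $g>0$.

We encode $R$ in rounds $j=1,\dots,b$, using an initially empty pool. In round $j$, add to the pool the elements of $R$ of level $j$. Then repeat the following while the pool has at least $k$ elements:
\begin{quote}
Choose a $k$-element subset $S$ of the pool, and a $j$-fragment $T\subset S$ of the class of $S$. Record the pair $(j,T)$ and remove $T$ from the pool.
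\end{quote}
Such a fragment exists because $S\cup X_j$ contains $S$. If $S'\subset T\cup X_j$ is a member of the class, then $S\cap S'\subset T$. So $|T|>k/2$ by $(!)$, applied to $X_j$ and $R_j$. The list of recorded pairs therefore has length at most $2N/k$. The set $R$ is determined by this list and the final pool, which has fewer than $k$ elements.

An index $i$ removed in round $j$ has been carried over from one round to the next $j-\ell_i$ times. Fewer than $k$ indices are carried over each time. Hence the product of the weights in our list is at least $4^{-kb}$. The sum of these products over {\em all} lists of at most $2N/k$ fragments does not exceed $(1+W)^{2N/k}$. So at most $4^{kb}(1+W)^{2N/k}$ lists can occur. There are at most $e^{m\lambda}$ possible final pools, and we conclude that
\begin{equation}\label{gbound}
g(I_0,F_0)\le4^m\,e^{m\lambda}\,4^{kb}\,(1+W)^{2N/k}.
\end{equation}

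The logarithm of the first three factors is at most $O(1)m\lambda$. For the last factor, $2N/k=8\cdot9^{m/k}$, and (\ref{D}), (\ref{W}) give $\ln(1+W)\le O(1)m(m/k+\ln\lambda)$. Since
\[
9^{m/k}\ln\lambda\le81^{m/k}+\ln^2\lambda\le81^{m/k}+\lambda,
\]
the logarithm of the right hand side of (\ref{gbound}) is at most $O(1)m(\lambda+81^{m/k})$. As $k\ge s/3$ and $m\ge s$, this is at most $Cm\lambda+se^{Cm/s}$. \qed

\section{Proof of Corollary \ref{cor:rows}}\label{app:cor}

{\bf Upper bound.} Proposition \ref{prop:constr}(ii) gives $M\le O(1)s\ln(2h/s)$. Next, let
\[
r=\lceil h/\max\{1,\log_2(n/h)\}\rceil\le h.
\]
Then $\sum_{j\le r}\binom nj\ge\max\{2,n/r\}^r\ge2^h$. By Proposition \ref{prop:constr}(i),
\[
M\le2s+1+r\le O(1)\big(s+h/\ln(2n/h)\big).
\]

{\bf Lower bound.} Let $m=M(n,s,h)$. The identity matrix shows that $m\le n$. Also $m\ge s$. Otherwise the kernel would contain a nonzero $s$-sparse vector, and such a vector is a difference of two $s$-sparse vectors from any prescribed orthant.

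Thus (\ref{main}) applies, and one of its two terms is at least $h/3$. If it is the second, then $Cm\ge s\ln(h/(3s))$. Together with $m\ge s$, this gives $m\ge cs\ln(2h/s)$. If it is the first, then $t=h/m$ satisfies $t\le3C(\ln(en/h)+\ln t)$, whence $t\le O(1)\ln(2n/h)$. Since $m\ge s$, in both cases $m\ge c\mu$. \qed

\section{Proof of Proposition \ref{prop:deg}}\label{app:deg}

\subsection{The upper bound}

We use two Ramsey-type facts.
\begin{enumerate}
\item[(R1)] (Balogh and Bollob\'as \cite{BB}.) For every $L$ there is $f(L)$ with the following property. Given any family of at least $f(L)$ subsets of a finite set, there are distinct points $i_1,\dots,i_L$ such that the traces of the family on $\{i_1,\dots,i_L\}$ include all singletons, or all complements of singletons, or all sets $\{i_1,\dots,i_p\}$ with $1\le p\le L$.
\item[(R2)] Every sufficiently long sequence in $\bR^d$ has a subsequence $v_1,\dots,v_{d+2}$ for which some $z\in\bR^{d+2}$ satisfies
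\[
\textstyle\|z\|_1=1,\qquad\sum_lz_l=0,\qquad\sum_lz_lv_l=0,\qquad(-1)^lz_l\ge0\ \ \forall l.
\]
The required length depends only on $d$.
\end{enumerate}
Fact (R2) is classical (cf.\ \cite{CD}). For points in general position, Ramsey's theorem gives $d+2$ points all of whose increasing $(d+1)$-tuples have the same orientation, and Cramer's rule gives $z$. The general case follows by perturbation and compactness.

\paragraph{The tree.}
Put $q=m-2s+3$, and split $(\{1,\dots,n\},\emptyset)$ until $|F|=q$ or $I=\emptyset$. At each state we maintain a subspace $V\subset\bR^m$ of dimension $m-|F|$ and, for $i\in I$, representations
\begin{equation}\label{rep}
a_i=Au_i+v_i,\qquad v_i\in V,\quad u_i\hbox{ supported on }F,\quad\|u_i\|_1\le2^{|F|}-1.
\end{equation}
Initially $u_i=0$ and $v_i=a_i$. We split at an index $p\in I$ which maximizes $\|v_p\|_2$. Deletion preserves (\ref{rep}).

Upon release, take a hyperplane $V'$ of $V$ orthogonal to $v_p$, and write $v_i=\alpha_iv_p+v_i'$ with $|\alpha_i|\le1$ and $v_i'\in V'$. (If $v_p=0$, all $v_i$ vanish and we take $\alpha_i=0$.) Then (\ref{rep}) holds with $V'$, $v_i'$ and $u_i'=u_i+\alpha_i(e_p-u_p)$, where $e_p$ is the $p$-th standard basis vector.

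The tree has at most $\sum_{j\le q}\binom nj$ leaves, and $g\le1$ when $I=\emptyset$. So it suffices to bound $g$ by a function of $m$ and $s$ at the leaves with $|F|=q$, where $\dim V=2s-3$.

\paragraph{The leaves.}
Suppose that $g(I,F)\ge f(L)$ at such a leaf, with $L$ large in terms of $m$ and $s$. By (R1) and the symmetry of $\Sigma(I,F)$, there is a sequence of $L$ distinct indices in $I$ on which the members of $\Sigma(I,F)$ realize one of the following:
\begin{itemize}
\item[(a)] all patterns with exactly one minus sign;
\item[(b)] all nonconstant patterns of the form $(+,\dots,+,-,\dots,-)$.
\end{itemize}
Both alternatives pass to subsequences.

The vectors $u_i$ lie in a ball whose dimension and radius are bounded in terms of $m$. So we can pass to a long subsequence on which they are at pairwise $\ell_1$-distance at most $1/(2s)$. Applying (R2) to the corresponding $v_i$, we get indices $i_1,\dots,i_{2s-1}$ and a vector $z$. Then
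\[
x=\sum_lz_l(e_{i_l}-u_{i_l})
\]
is a nonzero element of $\Ker A$. Since $\sum_lz_l=0$ and $\|z\|_1=1$, we have $\sum_{i\in F}|x_i|\le1/(2s)$. By $(*)$, every $\sigma\in\Sigma(I,F)$ satisfies
\begin{equation}\label{contra}
|\{l:\sigma_{i_l}z_l<0\}|\le s\ \Longrightarrow\ \sum_l\sigma_{i_l}z_l>-\frac1{2s}.
\end{equation}
The same holds with $-z$ in place of $z$. Each of $\pm z$ has at most $s$ positive entries, and they sum to $1/2$. So each has an entry $\ge1/(2s)$.

In case (a), choose the sign of $z$ so that it has at most $s-1$ negative entries. Let $z_p$ be its largest entry, and take $\sigma$ whose only minus sign on our sequence is at $i_p$. The premise of (\ref{contra}) holds, but the sum equals $-2z_p\le-1/s$, a contradiction.

In case (b), put $Z_p=z_1+\dots+z_p$, and let $p$ be the first index maximizing $|Z_p|$. Then $|Z_p|\ge1/(4s)$ and $p<2s-1$. Choose the sign of $z$ so that $Z_p<0$. By the choice of $p$, we have $z_p<0$. So $z_l\le0$ when $l-p$ is even, and $z_l\ge0$ when $l-p$ is odd. Take $\sigma$ which is positive on $i_1,\dots,i_p$ and negative on the rest of the sequence. The number of negative products is at most
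\[
\lceil p/2\rceil+\lceil(2s-1-p)/2\rceil=s,
\]
while the sum equals $2Z_p\le-1/(2s)$. This again contradicts (\ref{contra}). Hence $g(I,F)<f(L)$. \qed

\subsection{The lower bound}

Let $r=m-2s+1\ge2$. Consider the patterns $\sigma$ such that, for some $j<n$:
\begin{itemize}
\item the first negative entry is $\sigma_j$, and $\sigma_{j+1}=1$;
\item the sequence $\sigma_{j+1},\dots,\sigma_n$ has exactly $r$ sign changes.
\end{itemize}
Their number is $\sum_{j<n}\binom{n-j-1}{r}=\binom{n-1}{r+1}$. We show that each of them satisfies $(*)$ for the Vandermonde matrix with nodes $\tau^i$.

\paragraph{Kernel vectors of minimal support.}
Every nonzero kernel vector is a sum of kernel vectors of minimal support whose nonzero entries have the same signs as its own \cite{Rock}. It therefore suffices to check $(*)$ for vectors $x$ of minimal support.

Such a support is a set $\{i_0<\dots<i_m\}$. Writing $\theta_l=\tau^{i_l}$, the entries $\xi_l=x_{i_l}$ are proportional to $1/\prod_{l'\ne l}(\theta_l-\theta_{l'})$. They alternate in sign and sum to zero. As $\tau\to\infty$,
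\[
|\xi_{l+1}/\xi_l|=(1+o(1))(\theta_l/\theta_{l+1})^l,
\]
uniformly over the supports. Thus, for large $\tau$,
\begin{equation}\label{dom}
|\xi_l|>\sum_{l'>l}|\xi_{l'}|,\qquad1\le l\le m.
\end{equation}

\paragraph{Counting sign changes.}
Put $y_l=\sigma_{i_l}\xi_l$. Suppose, contrary to $(*)$, that at most $s$ of the $y_l$ are negative and $\sum_ly_l\le0$. Let $\kappa$ be the number of sign changes in $\sigma_{i_0},\dots,\sigma_{i_m}$. Then $y$ has exactly $m-\kappa$ sign changes.

Each run of negative entries of $y$ accounts for at most two sign changes. Since $m>2s$, it follows that $\kappa\ge1$. Let $p\ge1$ be the first index with $\sigma_{i_p}\ne\sigma_{i_0}$. We have
\[
\sum_ly_l=\sum_l(\sigma_{i_l}-\sigma_{i_0})\xi_l=2\sum_{l:\,\sigma_{i_l}\ne\sigma_{i_0}}y_l.
\]
By (\ref{dom}), this sum is nonzero and has the sign of $y_p$. Hence $y_p<0$, and then also $y_{p-1}<0$. So $y$ has at most $s-1$ negative runs, which gives $m-\kappa\le2s-2$, that is, $\kappa\ge r+1$.

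If $j$ were outside the support, we would have $\kappa\le r$. The same would hold if $j$ were the last index of the support, or if $\sigma$ were negative at the next index of the support. Indeed, there would then be at most one change up to $j$ and at most $r-1$ changes after it. So $j$ belongs to the support and is followed there by an index at which $\sigma$ is positive. Two cases remain.
\begin{itemize}
\item If $j=i_0$, then $\kappa\le r+1$ and $p=1$. One negative run of $y$ starts at $y_0$ and accounts for at most one sign change. Hence $m-\kappa\le2s-3$, that is, $\kappa\ge r+2$.
\item If $j\ne i_0$, then $\kappa\le r+2$ and $j=i_p$. Now $y_{p-1},y_p,y_{p+1}$ are all negative, so there are at most $s-2$ negative runs. Hence $m-\kappa\le2s-4$, that is, $\kappa\ge r+3$.
\end{itemize}
Both cases are contradictory, and $(*)$ follows. \qed

\end{document}
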